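\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{R}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\claim}[2]{\medskip\noindent\textsc{Claim #1.} {\itshape #2}\par\smallskip}
\numberwithin{equation}{section}

\title[The critical exponent in the structure condition]{The Critical Exponent in the Structure Condition for Degenerate Drift-Control Problems with Uniformly Convex Cost}
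\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study drift-control problems for possibly degenerate diffusions, with bounded $C^2$ coefficients, a Lipschitz semiconvex reward, a uniformly convex cost on a compact convex control set, and a large discount rate. If the range of the control matrix $B$ lies in that of the diffusion matrix $\sigma$, a theorem of Federico, Ferrari and Rosestolato provides a candidate optimal feedback. We quantify this inclusion by $|B^*q|^\gamma\le K|\sigma^*q|$ for unit vectors $q$, and show that $\gamma=2$ is critical. For every $\gamma>2$ we construct a real analytic problem that satisfies H\"ormander's condition and has a nondifferentiable value function, and a $C^\infty$ problem that has, from one initial state, no optimal control adapted to the Brownian filtration. For $\gamma\le2$, the closed-loop equation has a unique strong solution from every initial state, and this solution is optimal. If in addition the reward is $C^{1,1}$ and the discount rate exceeds a threshold independent of the Hessian of the reward, then the value function is $C^{1,1}$ in all directions. No hypoellipticity is needed.
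\end{abstract}

\maketitle

\section{Introduction}

Let $A\subset\R^d$ be nonempty, compact and convex, $\beta_0\colon\R^n\to\R^n$, $B\colon\R^n\to\R^{n\times d}$, $\sigma\colon\R^n\to\R^{n\times m}$, and set $\beta(x,a)\coloneqq\beta_0(x)+B(x)a$. Given a semiconvex reward $f$ and a uniformly convex cost $c$, define
\begin{gather}
dX_t=\beta(X_t,\alpha_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,\label{state}\\
V(x)\coloneqq\sup_\alpha\J(x;\alpha),\qquad \J(x;\alpha)\coloneqq\E\int_0^\infty e^{-\rho t}\big(f(X_t)-c(\alpha_t)\big)\,dt.\label{value}
\end{gather}
The corresponding Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{HJB}
\rho V=\tfrac12\Tr(\sigma\sigma^*D^2V)+\langle\beta_0,DV\rangle+h(B^*DV)+f,\qquad h(z)\coloneqq\max_{a\in A}\{\langle z,a\rangle-c(a)\}.
\end{equation}
Federico, Ferrari and Rosestolato \cite[Thm.~2.3]{FFR} proved that a semiconvex viscosity supersolution of such an equation is differentiable along the range of $\sigma$. Under the \emph{structure condition}
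\begin{equation}\label{structure}
\range(B(x))\subseteq\range(\sigma(x)),\qquad x\in\R^n,
\end{equation}
the vector $B^*DV$ therefore has a classical meaning, and maximizing in \eqref{HJB} gives a feedback map $G$. In \cite[Sec.~3.2]{FFR} two further steps are outlined, as heuristics to be worked out in each application. The first is to obtain an optimal control from $G$. The second is to upgrade partial regularity to $V\in C^2$ when the linear part of \eqref{HJB} is hypoelliptic.

We show that how far one can go depends on a quantitative form of \eqref{structure}. For $\gamma\ge1$ and $K>0$, consider
\begin{equation}\tag{$S_\gamma$}
|B^*(x)q|^\gamma\le K\,|\sigma^*(x)q|\qquad\text{for all }x\in\R^n\text{ and }|q|=1.
\end{equation}
Condition $(S_1)$ says that $B=\sigma\vartheta$ with $\vartheta$ bounded, which is the usual hypothesis in the approach by backward SDEs \cite{FT}. For bounded $B$ the conditions get weaker as $\gamma$ grows, and each of them implies \eqref{structure}. For real analytic coefficients, \eqref{structure} conversely implies some $(S_\gamma)$ on each compact set, by the \L ojasiewicz inequality.

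Under Assumption~\ref{ass} below (bounded $C^2$ coefficients, Lipschitz reward, large discount rate), the critical exponent is $\gamma=2$. For every $\gamma>2$, both steps can fail. Theorem~\ref{thm:examples} gives a real analytic problem in the plane that satisfies $(S_\gamma)$ and H\"ormander's condition, and whose value function is not differentiable. It also gives a $C^\infty$ problem in $\R^5$ that satisfies $(S_\gamma)$ and has no optimal control from the origin in the Brownian filtration. The cost is $a^2/2$ in both.

Under $(S_2)$ neither phenomenon occurs. Theorem~\ref{thm:C11} shows that $V\in C^{1,1}(\R^n)$ if $f\in C^{1,1}$ and $\rho^3>32K^2\operatorname{Lip}(f)^2$. Theorem~\ref{thm:synthesis} needs neither of these two extra hypotheses, so $V$ may have corners there. It shows that the closed-loop equation has a unique strong solution from \emph{every} initial state, and that this solution yields the unique optimal control.

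For degenerate problems, de Feo, \'Swi\k{e}ch and Wessels \cite{dFSW} obtain $C^{1,1}$ regularity and strong optimal feedbacks, also in Hilbert spaces. They assume a convex or order-preserving structure, or a cost that is sufficiently convex compared with the second derivatives of the data. Our threshold does not involve $D^2f$. A verification theorem based on semiconvexity and partial regularity is proved in \cite{dFS} for delay equations, where the closed loop is solved in the weak sense. Proposition~\ref{prop:ver} is a finite-dimensional counterpart of that result. General theorems on SDEs with irregular drift do not give Theorem~\ref{thm:synthesis}: they require nondegenerate noise \cite{Ver}, or a hypoelliptic structure and a H\"older exponent above $2/3$ \cite{CdR}, or they concern almost every initial state \cite{LS}.

Optimal dynamics without strong solutions are known under partial observation \cite{BKR} and when the diffusion coefficient is controlled \cite{CR}. The obstruction in our second example is a discrete equation of the type introduced by Tsirelson \cite{Tsi} and studied by Yor \cite{Yor}. What is new is that a smooth reward and a quadratic cost force every optimal drift control to solve such an equation, at exponents arbitrarily close to $2$.

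Section~\ref{sec:examples} contains the setting and the two examples. Section~\ref{sec:upgrade} proves the regularity upgrade, and Section~\ref{sec:feedback} treats optimal feedback controls.

\subsection*{Notation}
We write $\range(\sigma)$ and $\sigma^*$ for the range and the transpose of a matrix, $|\cdot|$ for the Euclidean and Frobenius norms, and $D^-$ for the subdifferential. The space $C^j_b$ consists of the $C^j$ functions that are bounded together with their derivatives up to order $j$, and $C^{1,1}$ of the functions with globally Lipschitz gradient. We set $\sgn0\coloneqq1$. \emph{H\"ormander's condition} means that the columns of $\sigma$ and the uncontrolled Stratonovich drift generate a Lie algebra of rank $n$ at every point.

\section{Loss of regularity and of optimal controls above the exponent two}\label{sec:examples}

A \emph{basis} is a filtered probability space satisfying the usual conditions, together with an $m$-dimensional Brownian motion $W$ for its filtration $(\F_t)$. Controls are the $A$-valued progressively measurable processes. We call the basis \emph{Brownian} if $\F_t$ is generated by $\F_0$ and $(W_r)_{r\le t}$. Initial randomization is thus allowed.

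\begin{assumption}\label{ass}
The coefficients $\beta_0,B,\sigma$ belong to $C^2_b$. The function $c\colon A\to\R$ is continuous and $c-\frac12|\cdot|^2$ is convex. The function $f$ is Lipschitz with constant $\ell$, and $f+C|\cdot|^2$ is convex for some $C$. Finally, $\rho\ge\rho_0$. Here $\rho_0\ge1$ is a constant, fixed in Section~\ref{sec:upgrade}, that depends only on the dimensions and on bounds for $\max_A|a|$ and for the $C^2_b$ norms of $\beta_0,B,\sigma$.
\end{assumption}

We use the following standard facts \cite{Kry,YZ}. The function $V$ is continuous, does not depend on the basis, and satisfies the dynamic programming principle. Along an optimal control, $e^{-\rho t}V(X_t)$ plus the payoff accumulated up to time $t$ is a martingale.

\begin{theorem}\label{thm:examples}
Let $\gamma>2$ and $\rho\ge1$. There are problems \eqref{state}--\eqref{value} as in {\rm(i)} and {\rm(ii)} below. In each of them $(S_\gamma)$ holds with $K=1$, $A=[-1,1]$, $c(a)=a^2/2$, the reward $f$ is convex, real analytic, $1$-Lipschitz and $C^{1,1}$, and the $C^2_b$ norms of $\beta_0,B,\sigma$ are bounded by an absolute constant.
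\begin{enumerate}[\rm(i)]
\item $n=2$, the coefficients are real analytic, H\"ormander's condition holds, and $V$ is not differentiable at the origin.
\item $n=5$, the coefficients belong to $C^\infty_b$, and no Brownian basis carries an optimal control for the initial state $x=0$.
\end{enumerate}
In {\rm(ii)} one can also have H\"ormander's condition if $B$ is only required to belong to $C^j_b$, for any prescribed $j\ge2$.
\end{theorem}

In particular, once $\rho$ exceeds an absolute constant, these problems meet all the hypotheses of Theorems~\ref{thm:C11} and~\ref{thm:synthesis}, except that $(S_\gamma)$ replaces $(S_2)$.

\begin{proof}
In both examples the first coordinate of the state is the time $t$, and the control acts on a coordinate $y$ that does not enter the coefficients. The reward is a convex, even, $1$-Lipschitz function of $y$. For $t\ge0$ we set
\[
U\coloneqq\rho e^{-\rho t}V .
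\]
This is the value of the problem started at time $t$ with running payoff $\rho e^{-\rho r}(f(Y_r)-\alpha_r^2/2)$ at time $r\ge t$. As a function of $y$ it is convex, even and $e^{-\rho t}$-Lipschitz.

\medskip\noindent\emph{Proof of (i).}
Choose positive integers with $2N<M\le\gamma N$. For small $\delta>0$ let $\theta(t)\coloneqq\delta\tanh t$ and
\begin{equation}\label{ex1}
dY_t=\theta(t)^N\alpha_t\,dt+\theta(t)^M\,dW_t,\qquad f(y)\coloneqq\sqrt{\delta^{2M}+y^2}.
\end{equation}
Condition $(S_\gamma)$ holds with $K=1$, and the fields $\partial_t$ and $\theta^M\partial_y$ satisfy H\"ormander's condition. For $k\ge0$ put
\[
t_k\coloneqq\frac{2^{-k}}{10\rho},\qquad \tau_k\coloneqq\frac1\rho\int_{t_{k+1}}^{t_k}e^{\rho t}\theta^{2N}dt,\qquad \phi_k(y)\coloneqq U(t_k,y)-U(t_k,0).
\]
Define $\eta_0\coloneqq4\delta^M$, $\eta_{k+1}\coloneqq2\delta^Mt_k^{M+1/2}$, $p_0\coloneqq9/10$, and $p_{k+1}\coloneqq p_k-\sqrt{2\eta_k/\tau_k}-\rho t_k$. Since $M\ge2N+1$, we have $\eta_k/\tau_k\le C\delta\,2^{-k/2}$ with $C$ independent of $\delta$ and $k$. Also $\sum_k\rho t_k=1/5$. We can therefore fix $\delta$ so that $p_k\ge1/2$ for all $k$. We prove by induction that
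\begin{equation}\label{corner}
\phi_k(y)\ge p_k|y|-\eta_k,\qquad y\in\R.
\end{equation}

Suppressing the noise and replacing $f$ by $|y|$ changes $U$ by at most $2\delta^M$. The resulting value has the form $e^{-\rho t}|y|$ plus a function of $t$. This gives \eqref{corner} for $k=0$.

Assume \eqref{corner} for $k$. Let $\bar U(y)$ be the value of the noiseless problem on $[t_{k+1},t_k]$ with terminal payoff $U(t_k,\cdot)$. By dynamic programming, $|U(t_{k+1},\cdot)-\bar U|\le\eta_{k+1}/2$. By weak compactness the noiseless problem has an optimal control $\alpha$ from $y=0$, and we may replace $\alpha$ by $|\alpha|$. Let $z\coloneqq\int\theta^N\alpha\,dt\ge0$. By the Cauchy--Schwarz inequality, $\alpha$ costs at least $z^2/(2\tau_k)$. The control $p_k\rho^{-1}e^{\rho t}\theta^N$ reaches $p_k\tau_k$ at cost $p_k^2\tau_k/2$. Comparing the two controls gives
\[
\rho t_kz+\phi_k(z)\ge\frac{z^2}{2\tau_k}+\frac{p_k^2\tau_k}2-\eta_k\ge z\sqrt{p_k^2-2\eta_k/\tau_k}.
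\]
The middle term is positive, so $z>0$ and $\phi_k(z)\ge p_{k+1}z$. Now use the same $\alpha$ from $y>0$. As $f$ increases on $[0,\infty)$ and $\phi_k$ is convex with $\phi_k(0)=0$,
\[
\bar U(y)-\bar U(0)\ge\phi_k(z+y)-\phi_k(z)\ge p_{k+1}y .
\]
This proves \eqref{corner} for $k+1$. Letting $k\to\infty$ yields $V(0,y)-V(0,0)\ge|y|/(2\rho)$, and (i) follows.

\medskip\noindent\emph{Proof of (ii).}
The state is $(t,w,y)\in\R\times\R^2\times\R^2$, and $W=(W^1,W^2)$ consists of two planar Brownian motions. The control will act during short intervals that accumulate at $t=0$, each time along the line spanned by $w$. The controller must choose an orientation of this line, and we show that each choice is dictated by the preceding one.

Let $s_*(t)\coloneqq\exp(-|\log|t||^{5/4})$ for $0<|t|<1$, and $s_*(0)\coloneqq0$. For the last assertion of the theorem, take instead $s_*(t)\coloneqq t^M$, with $M$ even, $M(1-2/\gamma)\ge3$ and $M>2j\gamma$. Fix a nonzero $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$. Discarding the notation of (i), set
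\begin{gather*}
t_k\coloneqq e^{-k^3},\qquad t_k'\coloneqq t_k+t_k^2,\qquad b_k(t)\coloneqq s_*(t_k)^{1/\gamma}\chi\Big(\frac{t-t_k}{t_k^2}\Big),\qquad e_k(w)\coloneqq\frac{w}{\sqrt{t_k+|w|^2}},\\
\tau_k\coloneqq\frac1\rho\int e^{\rho t}b_k(t)^2dt,\qquad \eta_k\coloneqq t_k^{1/3}\tau_k,\qquad p_k\coloneqq3^{-k}.
\end{gather*}
Note that $\tau_k$ is comparable to $t_k^2s_*(t_k)^{2/\gamma}$. Because $\gamma>2$, we have $s_*(t_k)^{1-2/\gamma}\le t_k^3$ for large $k$. Moreover, $s_*(3t_k)/s_*(t_k)=e^{O(k)}$ and $k^2\le\log(\tau_k/\tau_{k+1})=o(k^3)$. Call a sequence \emph{negligible} if it is $o(p_k^i)$ for every $i$. Then
\begin{equation}\label{scales}
s_*(3t_k)\le t_k^{1/2}\tau_k\ \text{ for large }k,\qquad\text{and}\qquad \frac{t_k}{t_{k-1}},\ \ \frac{\tau_{k+1}}{\tau_k},\ \ \frac{\eta_k}{\tau_{k+1}}\ \text{ are negligible}.
\end{equation}
We fix $k_0$ so large that the finitely many asymptotic inequalities between these sequences used in Claims I and II hold for all $k\ge k_0$.

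Let $\theta$ be smooth, odd and nondecreasing, with $\theta(t)=t$ on $[0,2]$ and $\theta=3$ on $[4,\infty)$. Put $s(t)\coloneqq s_*(t_{k_0}\theta(t/t_{k_0}))$. The problem is
\begin{equation}\label{ex2}
dw_t=dW^1_t,\qquad dY_t=\sum_{k\ge k_0}b_k(t)e_k(w_t)\,\alpha_t\,dt+s(t)\,dW^2_t,\qquad f(y)\coloneqq\sqrt{\eta_{k_0}^2+|y|^2}.
\end{equation}
The derivatives of order $i$ of $b_ke_k$ are $O(s_*(t_k)^{1/\gamma}t_k^{-2i})$. Hence the coefficients have the stated smoothness, and the $C^2_b$ norms of $B$ and $s$ are at most $1$ if $k_0$ is large. Since $b_k^\gamma\le s$, condition $(S_\gamma)$ holds with $K=1$. If $s_*(t)=t^M$, then $s$ vanishes only at $0$, and to finite order, so H\"ormander's condition holds.

Let $\bar a(t)\coloneqq\rho^{-1}e^{\rho t}\sum_{k\ge k_0}b_k(t)\le1$, and call a control \emph{tame} if $|\alpha_t|\le\bar a(t)$. Truncating $\alpha$ at $\pm\bar a$ lowers the reward, pathwise, by at most $\int\sum_kb_k\,(|\alpha|-\bar a)^+dt$. It lowers the cost by $\frac\rho2\int e^{-\rho t}(\alpha^2-\bar a^2)^+dt$, which is strictly larger unless both vanish. So it suffices to consider tame controls, and optimal controls are tame. For a tame control,
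\[
z_k\coloneqq\int b_k(t)\alpha_t\,dt\in[-\tau_k,\tau_k].
\]
The cost incurred on $[t_k,t_k']$ is at least $z_k^2/(2\tau_k)$, with equality if $\alpha=(z_k/\tau_k)\bar a$ there.

The function $U$ is invariant under simultaneous rotations of $w$ and $y$. We may therefore define
\[
\Phi_k(w,y)\coloneqq U(t_k',w,y)-U(t_k',w,0),\qquad \phi_k(|y|)\coloneqq\Phi_k(0,y).
\]
The function $\phi_k$ is convex and nondecreasing, with $\phi_k(0)=0$. For $k\ge k_0$ the control is inactive on $[t_{k+1}',t_k]$, so
\begin{equation}\label{pause}
U(t_{k+1}',w,y)=\E\,U(t_k,w+\Xi_k,y+\Upsilon_k)+\omega_k(|y|).
\end{equation}
Here $\omega_k$ is nondecreasing, $\Xi_k$ and $\Upsilon_k$ are independent centered Gaussian vectors, $\Xi_k$ has covariance $(t_k-t_{k+1}')I$, and $\E|\Upsilon_k|\le\eta_k$. The densities of $w+\Xi_k$ and $w'+\Xi_k$ are at $L^1$ distance at most $|w-w'|/\sqrt{t_k}$. Consequently
\begin{equation}\label{radial}
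y\mapsto\Phi_k(w,y)-\Phi_k(w',y)\quad\text{is Lipschitz with constant }|w-w'|/\sqrt{t_{k-1}}.
\end{equation}
This also holds for $k=k_0$, because $\Phi_{k_0}$ does not depend on $w$. Finally, let
\[
H_k(w,y,z)\coloneqq\Phi_k\big(w,y+ze_k(w)\big)-\frac{z^2}{2\tau_k},\qquad \overline H_k(w,y)\coloneqq\max_{|z|\le\tau_k}H_k(w,y,z).
\]

\claim{I}{There is a function $\psi_k$ such that
\begin{equation}\label{oneshot}
|U(t_k,w,y)-\psi_k(w)-\overline H_k(w,y)|\le\eta_k\qquad\text{for }|y|\le\tau_k.
\end{equation}
Along an optimal control from the origin, with $w_k\coloneqq W^1_{t_k}$ and $y_k\coloneqq Y_{t_k}$,
\begin{equation}\label{regret}
\E\Big[\big(\overline H_k(w_k,y_k)-H_k(w_k,y_k,z_k)\big)\mathbf 1_{\{|y_k|\le\tau_k\}}\Big]\le2\eta_k .
\end{equation}}

Start from $(t_k,w,y)$ with a tame control, and let $(w',y')$ be the state at time $t_k'$. The map $e_k$ is $t_k^{-1/2}$-Lipschitz and the interval has length $t_k^2$. Together with \eqref{scales}, this gives
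\begin{equation}\label{jump}
\E|y'-y-z_ke_k(w)|\le Ct_k^{1/2}\tau_k,
\end{equation}
with $C$ absolute. If $|y|\le\tau_k$, then \eqref{radial} and \eqref{jump} yield
\[
\E\big|\Phi_k(w',y')-\Phi_k(w,y+z_ke_k(w))\big|\le Ct_k^{1/2}\tau_k.
\]
Replacing $f(Y_t)$ by $f(0)$ on $[t_k,t_k']$ changes the expected payoff by at most $3\rho t_k^2\tau_k$. These two errors add up to less than $\eta_k$. Set
\[
\psi_k(w)\coloneqq\E\,U(t_k',w',0)+(e^{-\rho t_k}-e^{-\rho t_k'})f(0).
\]
The expected payoff on $[t_k,t_k']$, including the terminal payoff $U(t_k',w',y')$, is then at most $\psi_k(w)+\E H_k(w,y,z_k)+\eta_k$. For $\alpha=(z/\tau_k)\bar a$ with $z$ deterministic, it is at least $\psi_k(w)+H_k(w,y,z)-\eta_k$. Dynamic programming gives \eqref{oneshot}. Along an optimal control, the conditional expectation of this payoff given $\F_{t_k}$ equals $U(t_k,w_k,y_k)$. The upper bound, applied conditionally, and \eqref{oneshot} now give \eqref{regret}.

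\medskip
Call $w$ \emph{$k$-good} if $p_k\le|w|/\sqrt{t_k}\le1/p_k$. In that case $|e_k(w)|\ge p_k/2$. Moreover, by \eqref{radial}, $\Phi_k(w,\cdot)-\phi_k(|\cdot|)$ is $\delta_k$-Lipschitz, where $\delta_k\coloneqq p_k^{-1}\sqrt{t_k/t_{k-1}}$ is negligible.

\claim{II}{Let $k\ge k_0$, let $w$ be $k$-good, and let $|z|\le\tau_k$ satisfy $H_k(w,0,z)\ge\overline H_k(w,0)-p_k^5\tau_k$. Then $r\coloneqq|ze_k(w)|$ satisfies
\begin{equation}\label{slope}
r\ge p_k^5\tau_k,\qquad \phi_k(r)\ge\tfrac23p_kr .
\end{equation}}

We prove this by induction, together with the bound
\begin{equation}\label{induction}
\phi_k(r)\ge p_kr-3\eta_{k-1}\qquad\text{for all }r\in[0,\tau_k].
\end{equation}
The control is inactive after $t_{k_0}'$. Jensen's inequality gives $\phi_{k_0}(r)\ge r/2-\eta_{k_0}-\sqrt2\sup s$, and \eqref{induction} for $k_0$ follows from \eqref{scales}.

Assume \eqref{induction} for $k$, and write $p=p_k$, $\tau=\tau_k$, $\lambda=|e_k(w)|$. Evaluating $H_k$ at $p\lambda\tau$, we find
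\[
\overline H_k(w,0)\ge(p-\delta_k)p\lambda^2\tau-3\eta_{k-1}-\tfrac12p^2\lambda^2\tau\ge\tfrac13p^2\lambda^2\tau .
\]
So any $z$ as in the claim has $H_k(w,0,z)\ge p^2\lambda^2\tau/4$, and
\[
r\ge\Phi_k(w,ze_k(w))\ge\frac{z^2}{2\tau}+\frac{p^2\lambda^2\tau}4\ge\max\Big\{\frac{pr}{\sqrt2},\,\frac{p^4\tau}{16}\Big\}.
\]
Since $\phi_k(r)\ge\Phi_k(w,ze_k(w))-\delta_kr$, this proves \eqref{slope}.

It remains to deduce \eqref{induction} for $k+1$. Let $|y|\le\tau_k$, let $w$ be $k$-good, and put $u\coloneqq w/|w|$. The function $H_k(w,0,\cdot)$ is even, so it has a maximizer $z$ with $z\langle u,y\rangle\ge0$. Then $|y+ze_k(w)|\ge r+|\langle u,y\rangle|$. By \eqref{oneshot}, \eqref{slope} and the convexity of $\phi_k$,
\[
U(t_k,w,y)-U(t_k,w,0)\ge H_k(w,y,z)-H_k(w,0,z)-2\eta_k\ge\tfrac23p|\langle u,y\rangle|-\delta_k|y|-2\eta_k .
\]
For all other $w$ the left side is nonnegative. We insert this into \eqref{pause} with $w=0$. By Jensen's inequality and the Lipschitz bound, removing $\Upsilon_k$ costs at most $\eta_k$. The vector $\Xi_k$ is $k$-good with probability at least $9/10$, and its direction is uniform and independent of its length. Hence
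\[
\phi_{k+1}(|y|)\ge\Big(\frac9{10}\cdot\frac23\cdot\frac2\pi\,p-\delta_k\Big)|y|-3\eta_k\ge\frac p3|y|-3\eta_k ,
\]
which closes the induction.

\medskip
Let $\tilde u_k$ be the direction of $W^1_{t_k}-W^1_{t_{k+1}'}$. These unit vectors are independent and uniformly distributed.

\claim{III}{On any basis, let $\alpha$ be optimal from the origin, and set $\varsigma_k\coloneqq\sgn z_k$. Almost surely,
\begin{equation}\label{tsirelson}
\varsigma_k=\varsigma_{k+1}\sgn\langle\tilde u_k,\tilde u_{k+1}\rangle\qquad\text{for all large }k .
\end{equation}}

Let $u_k\coloneqq w_k/|w_k|$ and $r_k\coloneqq|z_ke_k(w_k)|$. Since $\alpha$ is tame, $\E|y_{k+1}|\le2\tau_{k+2}+\eta_{k+1}$. By \eqref{jump} and \eqref{scales}, the sequence $\tau_{k+1}^{-1}\E|y_k-\varsigma_{k+1}r_{k+1}u_{k+1}|$ is therefore negligible. Also $|u_k-\tilde u_k|\le2|W^1_{t_{k+1}'}|/|w_k|$. Markov's inequality and the Borel--Cantelli lemma show that almost surely, for all large $k$,
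\begin{gather}
w_k\text{ is $k$-good},\qquad |u_k-\tilde u_k|\le p_k^2,\qquad |\langle\tilde u_k,\tilde u_{k+1}\rangle|\ge p_k,\label{BC1}\\
|y_k-\varsigma_{k+1}r_{k+1}u_{k+1}|\le p_k^{10}\tau_{k+1}.\label{BC2}
\end{gather}
In particular $|y_k|\le2\tau_{k+1}$. In the same way, \eqref{regret} gives
\begin{equation}\label{BC3}
\overline H_k(w_k,y_k)-H_k(w_k,y_k,z_k)\le p_k^{10}\tau_{k+1}\qquad\text{for all large }k.
\end{equation}
As $H_k$ is $1$-Lipschitz in $y$, it follows that $H_k(w_k,0,z_k)\ge\overline H_k(w_k,0)-5\tau_{k+1}$. So $r_k$ satisfies \eqref{slope} for all large $k$. Combining $r_{k+1}\ge p_{k+1}^5\tau_{k+1}$ with \eqref{BC1} and \eqref{BC2}, we obtain
\[
\sgn\langle u_k,y_k\rangle=\varsigma_{k+1}\sgn\langle\tilde u_k,\tilde u_{k+1}\rangle,\qquad |\langle u_k,y_k\rangle|\ge p_k^7\tau_{k+1}.
\]

Suppose that $\varsigma_k\langle u_k,y_k\rangle<0$, and put $\Delta\coloneqq z_ke_k(w_k)=\varsigma_kr_ku_k$. Then $|\Delta-y_k|\ge r_k\ge|y_k|$, and
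\[
|\Delta-y_k|-|\Delta+y_k|=\frac{4r_k|\langle u_k,y_k\rangle|}{|\Delta-y_k|+|\Delta+y_k|}\ge|\langle u_k,y_k\rangle| .
\]
Convexity gives $\phi_k(b)-\phi_k(a)\ge(b-a)\phi_k(r_k)/r_k$ whenever $0\le a\le b$ and $b\ge r_k$. Since $\Phi_k$ is even in $y$,
\begin{align*}
H_k(w_k,y_k,-z_k)-H_k(w_k,y_k,z_k)&=\Phi_k(w_k,\Delta-y_k)-\Phi_k(w_k,\Delta+y_k)\\
&\ge\big(\tfrac23p_k^8-4\delta_k\big)\tau_{k+1}.
\end{align*}
For large $k$ this contradicts \eqref{BC3}, and \eqref{tsirelson} follows.

\claim{IV}{On a Brownian basis, no sequence of $\F_{t_k'}$-measurable signs $\varsigma_k$ satisfies \eqref{tsirelson} almost surely.}

Suppose one does. Fix $k$ such that, with probability at least $3/4$, the recursion holds at all indices from $k$ on. For $i>k$ put
\[
\varsigma^{(i)}\coloneqq\varsigma_i\prod_{l=k}^{i-1}\sgn\langle\tilde u_l,\tilde u_{l+1}\rangle,\qquad\text{so that}\qquad\E|\varsigma_k-\varsigma^{(i)}|\le\tfrac12 .
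\]
For $J\ge k$, let $\mathcal G_J$ be generated by $\F_0$ and the increments of $W$ after time $t_{J+1}'$. Take $i\ge J+2$ and condition on $\mathcal G_J\vee\F_{t_i'}$. Then $\varsigma_i$, $\tilde u_i$ and $\tilde u_k,\dots,\tilde u_J$ are known, while $\tilde u_{J+1},\dots,\tilde u_{i-1}$ remain independent and uniform. Up to sign, the conditional expectation of $\varsigma^{(i)}$ is thus a value of the $(i-J)$-fold convolution of $\sgn\cos$ on the circle with normalized measure. The Fourier coefficients of $\sgn\cos$ have modulus at most $2/\pi$, and their squares sum to $1$. So this convolution is bounded by $(2/\pi)^{i-J-2}$.

Letting $i\to\infty$ gives $\E\big|\E[\varsigma_k\,|\,\mathcal G_J]\big|\le1/2$ for every $J$. On a Brownian basis the $\sigma$-fields $\mathcal G_J$ increase to $\F_\infty$, so the left side tends to $\E|\varsigma_k|=1$. This contradiction proves Claim IV. Claims III and IV together give (ii), for both choices of $s_*$.
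\end{proof}

\begin{remark}
In both examples the dimension of $\range(B(x))$ varies with $x$, but this is not the cause of the failure. Add a coordinate $dX^0_t=\alpha_t\,dt+dW^0_t$, where $W^0$ is a new component of $W$, and let the reward ignore it. The value function and the proofs are unchanged, and $(S_\gamma)$ holds with a larger $K$. Now $\range(B(x))$ is a continuous field of lines in $\range(\sigma(x))$, as required in \cite[Thm.~2.3(ii)]{FFR}.
\end{remark}

\section{Regularity upgrade at the exponent two}\label{sec:upgrade}

Assumption~\ref{ass} is in force from now on.

\subsection{A nondegenerate approximation}
The maximizer $\hat a(z)$ in the definition of $h$ is unique, and $\hat a=Dh$ is $1$-Lipschitz. The function $\mathcal R(z,a)\coloneqq h(z)-\langle z,a\rangle+c(a)$ satisfies
\begin{equation}\label{R}
\mathcal R(z,a)\ge\tfrac12|a-\hat a(z)|^2,\qquad \mathcal R(z',\hat a(z))\le\tfrac12|z'-z|^2 .
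\end{equation}

Let $\eps\in(0,1]$. Extend the basis by an independent $n$-dimensional Brownian motion $\tilde W$, and set $\bar W\coloneqq(W,\tilde W)$. In \eqref{state}--\eqref{value}, replace $\sigma\,dW$ by $\Sigma\,d\bar W$, where $\Sigma\coloneqq(\sigma,\eps I)$, and replace $f$ by its mollification $f_\eps$ at scale $\eps$. Denote the resulting functional by $\J^\eps$ and its value by $v=V^\eps$. Below, constants $C$ and $C_T$ do not depend on $\eps$, on the initial states, or on the controls.

Let $X^x$ be the perturbed state for a given control. If $\rho_0$ is large enough, the usual moment estimates give
\begin{equation}\label{moments}
\E|X^x_t-X^{x'}_t|^4\le e^{\rho_0t/2}|x-x'|^4,\qquad \E|X_t^{x+y}+X_t^{x-y}-2X_t^x|\le Ce^{\rho_0t/2}|y|^2 .
\end{equation}
They also bound the $L^1$ distance to the unperturbed state by $C\eps e^{\rho_0t/2}$. As in \cite[Ch.~4, Sec.~4]{YZ}, it follows that for some $\kappa\ge1$ independent of $\eps$,
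\begin{equation}\label{uniform}
|\J^\eps-\J|+|v-V|\le C\eps,\qquad |Dv|\le C,\qquad D^2v+\kappa I\ge I .
\end{equation}

The function $v$ solves \eqref{HJB} with $\Sigma$ and $f_\eps$ in place of $\sigma$ and $f$. This equation is uniformly elliptic, and $Dv$ and $\rho v-f_\eps$ are bounded. We apply the interior $L^p$ and Schauder estimates \cite[Chs.~6 and 9]{GT} to $v-v(x_0)$ on the unit ball around each $x_0$. They show that $v\in W^{3,p}_{\rm loc}$ for all $p<\infty$, and that
\[
\Gamma\coloneqq D^2v\quad\text{is bounded and uniformly continuous},
\]
with bounds that depend on $\eps$. So the feedback $G^\eps\coloneqq\hat a(B^*Dv)$ is Lipschitz. By It\^o's formula, any control $\alpha$ with perturbed state $X$ satisfies
\begin{equation}\label{identity}
v(x)-\J^\eps(x;\alpha)=\E\int_0^\infty e^{-\rho t}\,\mathcal R\big((B^*Dv)(X_t),\alpha_t\big)\,dt .
\end{equation}

Define $F(x,a,p,Z)\coloneqq f_\eps(x)+\langle\beta(x,a),p\rangle+\Tr(\Sigma^*(x)Z)$ and
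\[
P_t\coloneqq Dv(X_t),\qquad Z_t\coloneqq(\Gamma\Sigma)(X_t),\qquad a_t\coloneqq G^\eps(X_t),\qquad \nu_t\coloneqq\alpha_t-a_t .
\]
Differentiating the equation for $v$, and applying It\^o's formula for Sobolev functions \cite[Sec.~2.10]{Kry} to $Dv$, we get
\begin{equation}\label{adjoint}
dP_t=\big(\rho P_t-D_xF(X_t,a_t,P_t,Z_t)+(\Gamma B)(X_t)\nu_t\big)\,dt+Z_t\,d\bar W_t .
\end{equation}
For two perturbed states $X,X'$ we write $\xi\coloneqq X'-X$ and $\bar\Gamma\coloneqq\int_0^1\Gamma(X+r\xi)\,dr$. Primes mark the quantities attached to $X'$, so that $P'-P=\bar\Gamma\xi$. Finally, note that $(S_2)$ reads
\begin{equation}\label{S2}
|B^*(x)q|^2\le K|q|\,|\sigma^*(x)q|,\qquad x,q\in\R^n.
\end{equation}

\subsection{Regularity in all directions}

\begin{theorem}\label{thm:C11}
Let Assumption~\ref{ass} and $(S_2)$ hold. If $f\in C^{1,1}$ and $\rho^3>32K^2\ell^2$, then $V\in C^{1,1}(\R^n)$.
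\end{theorem}

\begin{proof}
Let $\mu<\infty$ be the supremum of the operator norm of $\Gamma$. By \eqref{uniform}, it suffices to bound $\mu$ independently of $\eps$. Let $X$ start from $x$ and follow $G^\eps$, so that $\nu=0$.

We have $|D_xF|\le\ell+C_0(|P|+|Z|)$, with $C_0$ depending only on the quantities allowed in $\rho_0$. Our last requirement on $\rho_0$ is $\rho_0\ge4C_0+4C_0^2$. It ensures that
\[
2|P||D_xF|-\rho|P|^2\le\tfrac12|Z|^2+2\ell|P|-\tfrac\rho2|P|^2\le\tfrac12|Z|^2+2\ell^2/\rho .
\]
It\^o's formula for $e^{-\rho t}|P_t|^2$ then gives
\begin{equation}\label{energy}
\E\int_0^\infty e^{-\rho t}|Z_t|^2dt\le4\ell^2/\rho^2 .
\end{equation}

Let $X'$ start from $x'\neq x$ and use the same control process $a_t=G^\eps(X_t)$. By \eqref{adjoint} and the equation for $v$, the process $\mathcal D\coloneqq v(X')-v(X)-\langle P,\xi\rangle$ has drift
\[
\rho\mathcal D-\mathcal R(B^*(X')P',a)-\big[F(X',a,P,Z)-F(X,a,P,Z)-\langle D_xF(X,a,P,Z),\xi\rangle\big].
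\]
The bracket is at most $C(1+|Z|)|\xi|^2$, because $f\in C^{1,1}$. By \eqref{R} and \eqref{S2},
\[
\mathcal R(B^*(X')P',a)\le|B^*(X)\bar\Gamma\xi|^2+C|\xi|^2\le\big(K\mu\,|\sigma^*(X)\bar\Gamma|+C\big)|\xi|^2 .
\]
By \eqref{moments}, $e^{-\rho t}\E|\mathcal D_t|\to0$ and $\E\int_0^\infty e^{-\rho t}|\xi_t|^4dt\le2|\xi_0|^4/\rho$. The Cauchy--Schwarz inequality and \eqref{energy} now yield
\[
\frac{\mathcal D_0}{|\xi_0|^2}\le C+K\mu\sqrt{2/\rho}\,\Big(\E\int_0^\infty e^{-\rho t}|\sigma^*(X_t)\bar\Gamma_t|^2dt\Big)^{1/2}.
\]
Let $x'\to x$ along a unit vector $q$. Then $\bar\Gamma_t\to\Gamma(X_t)$ boundedly in probability, and $|(\sigma^*\Gamma)(X_t)|\le|Z_t|$. Using \eqref{energy} once more,
\[
\langle\Gamma(x)q,q\rangle\le C+4\sqrt2\,K\ell\rho^{-3/2}\mu .
\]
The coefficient of $\mu$ is less than $1$, and $\Gamma\ge-\kappa I$. Hence $\mu\le C$.
\end{proof}

\begin{remark}
The threshold is already visible in the family \eqref{ex1}. Let $M,N$ be positive integers, let $\rho$ exceed a suitable absolute constant, and let $\delta$ be small in terms of $M,N,\rho$. If $M\le2N$, then $V\in C^{1,1}$ by Theorem~\ref{thm:C11}. If $M>2N$, then $V$ is not differentiable.
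\end{remark}

\section{Applications to optimal feedback controls}\label{sec:feedback}

\subsection{Verification under the structure condition}
By \eqref{uniform} and stability, $V$ is a semiconvex viscosity solution of \eqref{HJB}. By \cite[Thm.~2.3(i)]{FFR}, the orthogonal projection of $D^-V(x)$ onto $\range(\sigma(x))$ is a single point. Under \eqref{structure}, the set $B^*(x)D^-V(x)$ thus consists of a single vector $\zeta(x)$. Put $G\coloneqq\hat a\circ\zeta$. The closed-loop equation is
\begin{equation}\label{closed}
dX_t=\beta(X_t,G(X_t))\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x .
\end{equation}

\begin{proposition}\label{prop:ver}
Let Assumption~\ref{ass} and \eqref{structure} hold. Then $G$ is continuous. On any basis, a control $\alpha$ with state $X$ is optimal if and only if $\alpha_t=G(X_t)$ almost surely, for almost every $t$.
\end{proposition}

\begin{proof}
Let $x_\eps\to x$ as $\eps\to0$. By \eqref{uniform}, the vectors $DV^\eps(x_\eps)$ are bounded and their cluster points lie in $D^-V(x)$. Hence $(B^*DV^\eps)(x_\eps)\to\zeta(x)$. Likewise $\zeta$ is continuous, because $D^-V$ is bounded and has closed graph. The perturbed states converge in probability to $X$. Bounded convergence in \eqref{identity} gives
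\[
V(x)-\J(x;\alpha)=\E\int_0^\infty e^{-\rho t}\,\mathcal R(\zeta(X_t),\alpha_t)\,dt ,
\]
and the assertion follows from \eqref{R}.
\end{proof}

\begin{remark}
The coefficients of \eqref{closed} are bounded and continuous, so it has a weak solution. Under the hypotheses of Proposition~\ref{prop:ver}, an optimal control therefore exists on some basis. For the problem \eqref{ex2} with $\rho\ge\rho_0$ and $x=0$, Theorem~\ref{thm:examples}(ii) shows that \eqref{closed} has no strong solution.
\end{remark}

\subsection{Strong solutions from every initial state}

\begin{theorem}\label{thm:synthesis}
Let Assumption~\ref{ass} and $(S_2)$ hold. For every $x\in\R^n$, equation \eqref{closed} has a pathwise unique strong solution $\hat X$, and $\hat\alpha\coloneqq G(\hat X)$ is the unique optimal control on every basis. Moreover, for every $T>0$ there is $C_T$ such that, for all $x$ and all controls $\alpha$,
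\begin{equation}\label{growth}
\E\int_0^T|\alpha_t-\hat\alpha_t|\,dt\le C_T\big(V(x)-\J(x;\alpha)\big)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
We first establish three claims about the perturbed problem. Let
\[
\Lambda\coloneqq\Gamma+\kappa I\ge I,\qquad \Theta\coloneqq1+|\Gamma\Sigma| .
\]
By \eqref{S2}, $|B^*q|^2\le\frac K{2\eps}|\Sigma^*q|^2$. If $q_1,\dots,q_n$ is an orthonormal eigenbasis of $\Lambda$ with eigenvalues $\lambda_i$, then \eqref{S2} also gives $\sum_i\lambda_i|B^*q_i|^2\le K\sum_i|\sigma^*\Lambda q_i|$. Therefore
\begin{equation}\label{algebra}
|\Gamma B|\le C\eps^{-1/2}\Theta,\qquad \Tr(B^*\Lambda B)\le C\Theta .
\end{equation}

\claim{I}{Every control satisfies
\begin{equation}\label{Theta}
\E\int_0^T\Theta(X_t)^2dt\le C\Big(1+T+\frac1\eps\,\E\int_0^T|\nu_t|^2dt\Big).
\end{equation}
If $\nu=0$, then $\E\exp\big(\lambda\int_0^T\Theta(X_t)dt\big)\le C_{\lambda,T}$ for every $\lambda>0$, uniformly in $x$ and $\eps$.}

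Apply It\^o's formula to the bounded process $|P|^2$. By \eqref{adjoint} and \eqref{algebra},
\[
\E\int_0^T|Z_t|^2dt\le C+C\,\E\int_0^T\Theta(X_t)\big(1+\eps^{-1/2}|\nu_t|\big)dt .
\]
All terms are finite, and Young's inequality gives \eqref{Theta}. If $\nu=0$, then $X$ is a Markov process, and \eqref{Theta} gives $\sup_x\E\int_0^t\Theta(X_r)dr\le C\sqrt t$ for $t\le1$. Choose $t$ with $\lambda C\sqrt t\le1/2$. Khasminskii's lemma \cite{Kha} then bounds the exponential moment on $[0,t]$ by $2$. The Markov property bounds the one on $[0,T]$ by $2^{\lceil T/t\rceil}$.

\claim{II}{Let $X,X'$ follow $G^\eps$ from $x,x'$. Then
\begin{equation}\label{stability}
\E\int_0^T|a_t'-a_t|\,dt\le C_T\sqrt{Q(x,x')},
\end{equation}
where $Q(x,x')\coloneqq\langle Dv(x')-Dv(x),x'-x\rangle+\kappa|x'-x|^2$.}

Write $\bar\Lambda\coloneqq\bar\Gamma+\kappa I$, and set
\[
Q_t\coloneqq Q(X_t,X_t')=\langle\bar\Lambda_t\xi_t,\xi_t\rangle\ge|\xi_t|^2,\qquad \bar\Theta\coloneqq\Theta(X)+\Theta(X')+|\bar\Gamma-\Gamma(X)| .
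\]
By the Cauchy--Schwarz inequality for the form $\bar\Lambda$, and by \eqref{algebra},
\[
|B^*(X)\bar\Lambda\xi|^2\le\Tr\big(B^*(X)\bar\Lambda B(X)\big)\,Q\le C\bar\Theta Q .
\]
Since $P'-P=\bar\Lambda\xi-\kappa\xi$ and $\hat a$ is $1$-Lipschitz, it follows that
\begin{equation}\label{cocoercive}
|B^*(X)(P'-P)|^2+|a'-a|^2\le C\bar\Theta Q .
\end{equation}

As in the monotonicity method for forward-backward SDEs \cite{HP}, we compute the drift of $\langle P'-P,\xi\rangle$. By \eqref{adjoint} it equals
\begin{multline*}
\rho\langle P'-P,\xi\rangle-\langle D_xF(X',a',P',Z')-D_xF(X,a,P,Z),\xi\rangle\\
+\langle P'-P,\beta(X',a')-\beta(X,a)\rangle+\Tr\big((\Sigma(X')-\Sigma(X))^*(Z'-Z)\big).
\end{multline*}
Expand $\beta(\cdot,a')$ and $\Sigma$ at $X'$ in the terms containing $P'$ and $Z'$. Expand $\beta(\cdot,a)$ and $\Sigma$ at $X$ in those containing $P$ and $Z$. The first-order terms cancel, and what remains is
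\[
\rho\langle P'-P,\xi\rangle-\langle Df_\eps(X')-Df_\eps(X),\xi\rangle+\langle B^*(X)P'-B^*(X')P,\,a'-a\rangle
\]
plus an error of at most $C\bar\Theta|\xi|^2$. By the semiconvexity of $f$ and \eqref{cocoercive}, the total is at most $C\bar\Theta Q$. The drift of $|\xi|^2$ obeys the same bound. So there is $C_1\ge1$, independent of $\eps$, such that $Q_t/\mathcal E_t$ is a nonnegative local supermartingale, where $\mathcal E_t\coloneqq\exp(C_1\int_0^t\bar\Theta_r\,dr)$. By \eqref{cocoercive},
\[
\E\int_0^T|a_t'-a_t|\,dt\le C\Big(\E\int_0^T\bar\Theta_t\mathcal E_t\,dt\Big)^{1/2}\Big(\E\int_0^T\frac{Q_t}{\mathcal E_t}\,dt\Big)^{1/2}\le C\,(\E\,\mathcal E_T)^{1/2}(TQ_0)^{1/2}.
\]
H\"older's inequality and Claim I give
\[
\E\,\mathcal E_T\le C_T\Big(\E\exp\Big(3C_1\int_0^T|\bar\Gamma_t-\Gamma(X_t)|\,dt\Big)\Big)^{1/3}.
\]
For fixed $\eps$, the closed-loop coefficients are Lipschitz and $\Gamma$ is bounded and uniformly continuous. So the last factor tends to $1$, uniformly, as $|x-x'|\to0$. This proves \eqref{stability} when $|x-x'|$ is below a threshold that depends on $\eps$ and $T$.

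For general $x,x'$, divide the segment between them into $N$ equal parts, with endpoints $x_i$. Then $\sum_iQ(x_i,x_{i+1})=Q(x,x')/N$, and hence $\sum_i\sqrt{Q(x_i,x_{i+1})}\le\sqrt{Q(x,x')}$. For large $N$, the triangle inequality gives \eqref{stability} with the same constant.

\claim{III}{Let $\alpha^\eps$ be the control generated by $G^\eps$ from $x$. Any control $\alpha$, with perturbed state $X$ started from $x$, satisfies
\begin{equation}\label{telescope}
\E\int_0^T|\alpha_t-\alpha^\eps_t|\,dt\le C_T\,\E\int_0^T\Theta(X_t)^{1/2}|\nu_t|\,dt .
\end{equation}}

We use a telescoping argument of Alekseev--Gr\"obner type. Let $t_i\coloneqq iT/N$. Let $\alpha^i$ agree with $\alpha$ before $t_i$ and follow $G^\eps$ afterwards, and let $X^i$ be its state. Then $\alpha^0=\alpha^\eps$, and $\alpha^N=\alpha$ on $[0,T)$. Here $\eps$ is fixed, and the symbols $O$ and $o$ refer to $N\to\infty$, uniformly in $i$.

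On $[t_i,t_{i+1}]$ the processes $X^{i+1}=X$ and $X^i$ start from the same point and have bounded drifts. So $X-X^i=O(1/N)$ in $L^2$ there. As the closed-loop coefficients are Lipschitz,
\[
X_{t_{i+1}}-X^i_{t_{i+1}}=\int_{t_i}^{t_{i+1}}B(X_t)\nu_t\,dt+O(N^{-3/2})\qquad\text{in }L^2 .
\]
Since $\Lambda$ is bounded and uniformly continuous, this implies
\[
\E\sqrt{Q(X_{t_{i+1}},X^i_{t_{i+1}})}\le\E\int_{t_i}^{t_{i+1}}\big|(\Lambda^{1/2}B)(X_t)\nu_t\big|\,dt+o(1/N).
\]
By \eqref{algebra}, the integrand is at most $C\Theta(X_t)^{1/2}|\nu_t|$. After $t_{i+1}$ both controls follow $G^\eps$, so Claim II applies conditionally on $\F_{t_{i+1}}$. On $[t_i,t_{i+1}]$ they differ by $\nu_t+O(1/N)$ in $L^2$. Altogether,
\[
\E\int_0^T|\alpha_t^{i+1}-\alpha_t^i|\,dt\le C_T\,\E\int_{t_i}^{t_{i+1}}\Theta(X_t)^{1/2}|\nu_t|\,dt+o(1/N).
\]
Summing over $i$ and letting $N\to\infty$ proves \eqref{telescope}.

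\medskip
We now return to the original problem, on an arbitrary basis. Suppose that $V(x)-\J(x;\alpha)\le\eps\le1$. By \eqref{uniform}, $v(x)-\J^\eps(x;\alpha)\le C\eps$. Then \eqref{identity} and \eqref{R} give $\E\int_0^T|\nu_t|^2dt\le C_T\eps$. This exactly compensates the factor $1/\eps$ in \eqref{Theta}, so $\E\int_0^T\Theta(X_t)^2dt\le C_T$. By \eqref{telescope}, $\E\int_0^T|\alpha_t-\alpha_t^\eps|\,dt\le C_T\sqrt\eps$. Consequently, any two $\eps$-optimal controls $\alpha,\alpha'$ satisfy
\begin{equation}\label{cauchy}
\E\int_0^T|\alpha_t-\alpha_t'|\,dt\le C_T\sqrt\eps .
\end{equation}
A maximizing sequence therefore converges in $L^1([0,T]\times\Omega)$, for every $T$, to a control $\hat\alpha$ on the given basis. Since $A$ is compact, $\J(x;\cdot)$ is continuous for this convergence, so $\hat\alpha$ is optimal. Taking $\alpha'=\hat\alpha$ in \eqref{cauchy} gives uniqueness and \eqref{growth}; the latter is trivial when $V(x)-\J(x;\alpha)>1$.

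By Proposition~\ref{prop:ver}, equation \eqref{closed} thus has exactly one solution on every basis. This is pathwise uniqueness. Choosing the augmented filtration of $W$ shows that the solution is strong.
\end{proof}

\end{document}
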